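# Truncating the Fourier-Series Discriminator: No Traps in One Dimension, Stable Mode Collapse in Three and More

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal discriminator of a Wasserstein GAN with a gradient-norm penalty solves a Poisson equation, and Asokan and Seelamantula compute it by a Fourier series truncated at order $M$. With the exact solution, the generator loss has no spurious local minima. We ask whether this guarantee survives truncation, considering worst-case data on the $n$-dimensional torus and a generator that moves its samples freely. For $n=1$ it does: every second-order equilibrium is a global minimizer, for every $M$ and every data distribution. For $n\ge3$ it fails completely. For any finite dataset and all sufficiently large $M$, training has an exponentially stable equilibrium with all of its mass within $O(1/M)$ of any one prescribed data point. For a Baire-generic integrable data density, every probability distribution is a limit point of such equilibria. Fejér weighting prevents this complete failure. However, for $n\ge2$, no fixed frequency window makes the worst-case Wasserstein error of stable equilibria tend to zero.

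**Keywords:** Generative adversarial networks, Fourier-series approximation, spurious local minima, mode collapse, Gibbs phenomenon.

## 1 Introduction

Asokan and Seelamantula (2023) replace the discriminator network of a Wasserstein GAN with a formula. Under their gradient-norm penalty, the optimal discriminator is the Coulomb potential of $p_d-p_g$, where $p_d$ and $p_g$ are the data and generator distributions. They show that the optimal generator is $p_d$ (their Theorems 2 and 4). Their algorithm, WGAN-FS, uses a square partial sum of the Fourier series of this potential, and their Theorem 5 bounds the mean-squared truncation error for smooth densities.

Gradient training, however, responds to the first two derivatives of the discriminator at the generated samples. A natural strengthening of these results would therefore say that every *stable* generator is close to $p_d$ once the truncation order is large. We determine the dimensions in which such a statement holds uniformly over the data.

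**Exact discriminators:** Electrostatic losses were proposed for GANs by Unterthiner et al. (2018), and Arbel et al. (2019) studied the Wasserstein gradient flow of general kernel losses. For the Coulomb kernel, Boufadène and Vialard (2023) proved that the loss has no non-global local minima in the Wasserstein geometry. They also proved exponential convergence on closed manifolds for positive Hölder densities, and Chizat et al. (2026) weakened the assumptions on the torus. For mollified interaction energies, Craig and Topaloglu (2015) proved convergence of *global* minimizers as the mollification is removed.

**Smooth kernel discriminators:** The closest negative result is due to Becker et al. (2022), from whom we take the idea of studying excess generator mass around one isolated data point. For the Gaussian kernel, they find stable arrangements of generated points near a data point, provided that the number of these points is bounded in terms of the dimension. Our equilibria remain stable when their atoms are split into arbitrarily many samples, and they persist as the kernel approaches one that has no spurious minima. On the positive side, Logarajah et al. (2026) treat the one-dimensional Gaussian kernel with trainable sample weights, using interpolation certificates. Our one-dimensional proof also builds a certificate, but it concerns a different kernel and does not train the weights.

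### 1.1 Our Contributions

Let $\Gamma_n(M)$ be the largest $W_1$ distance between a data distribution and one of its second-order equilibria, as defined in Section 2. It is at most $\pi\sqrt n$, the diameter of the torus. We prove the following.

| Truncation | Dimension | Worst-case error | Result |
|---|---|---|---|
| Square partial sum | $n=1$ | $\Gamma_1(M)=\pi/(M+1)$ | Theorem 1 |
| Square partial sum | $n\ge3$ | $\Gamma_n(M)\to\pi\sqrt n$ | Corollary 1 |
| Any fixed window | $n\ge2$ | $\liminf\Gamma_n(M)>0$ | Theorem 3 |
| Fejér window | $n\ge2$ | $\limsup\Gamma_n(M)<\pi\sqrt n$ | Theorem 4 |

The main construction (Theorem 2) shows that, for $n\ge3$, the Gibbs ringing around one data point can hold an arbitrarily large multiple of that point's mass. This gives total mode collapse for a fixed dataset at every sufficiently large order. Proposition 1 adds an explicit spurious equilibrium at $M=10$, $n=64$.

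These results concern the existence of stable equilibria. They do not say that a random initialization reaches one. They are also consistent with the source's error bound, since our smooth examples vary with $M$ and we do not bound their Sobolev norms.

## 2 Mathematical Preliminaries

We work on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ with its flat metric and Wasserstein distances $W_1,W_2,W_\infty$. Distributions are Borel probability measures, and $\mathrm j=\sqrt{-1}$. Set $\alpha_m=\int e^{-\mathrm jm\cdot x}\,\mathrm dp_d$ and $\beta_m=\int e^{-\mathrm jm\cdot x}\,\mathrm dp_g$.

A *window* is an even, nonnegative, compactly supported, Riemann integrable function $w$ on $\mathbb R^n$ with $\int w>0$. It is bounded below by a positive constant on some open set. Define

$$
K_M(x)=\sum_{m\ne0}\frac{w(m/M)}{|m|^2}e^{\mathrm jm\cdot x},\qquad D=K_M*(p_d-p_g),
$$

$$
\mathcal L_G(p_g)=\int D\,\mathrm d(p_d-p_g)=\sum_{m\neq0}w(m/M)\frac{|\alpha_m-\beta_m|^2}{|m|^2}.
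$$

The *square window* is the indicator of $[-1,1]^n$. It gives the discriminator in Equations (22)–(23) of Asokan and Seelamantula (2023), up to a positive factor that only changes the speed of training. As in those equations, there is no affine term. We use exact, or full-batch, coefficients and do not subsample the frequencies.

*Training* moves each generated sample by $\dot x=\nabla D(x)$, with $D$ recomputed from the current $p_g$. Up to a constant, this is the Wasserstein gradient flow of $\mathcal L_G$.

**Definition 1.** *A distribution $p_g$ is a* second-order equilibrium *for $p_d$ if $\nabla D=0$ and $\nabla^2D\preceq0$ on its support. It is a* trap *if, in addition, its support is finite and $\nabla^2D\prec0$ there. We write $\Gamma_n(M)$ for the supremum of $W_1(p_g,p_d)$ over all $p_d$ and all their second-order equilibria.*

Every $W_\infty$-local minimizer is a second-order equilibrium (cf. Balagué et al., 2013). Indeed, if a support point is not a local maximum of $D$, moving a little mass to a nearby higher point lowers the loss. A trap has nonconstant $D$, and hence positive loss.

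**Lemma 1. Stability of traps:** *Fix $M$ and $w$, and let $p_*$ be a trap for $p_d$.*

*(i) There are $r,c,C>0$ such that every $p$ with $W_\infty(p,p_*)\le r$ satisfies $\mathcal L_G(p)\ge\mathcal L_G(p_*)+cW_2(p,p_*)^2$, and training started at $p$ satisfies $W_\infty(p_t,p_*)\le Ce^{-ct}$.*

*(ii) For each $\epsilon>0$, every data distribution in some weak neighborhood of $p_d$ has a trap within $W_\infty$ distance $\epsilon$ of $p_*$.*

The proof is in Appendix A.1. By (i), a trap attracts nearby smooth generator densities as well as nearby particle systems of any size. By (ii), it survives a slight smoothing of the data.

## 3 The Truncated Discriminator in 1-D

**Theorem 1. No spurious equilibria (1-D):** *Let $n=1$ and use the square window. For every $M\ge1$ and every $p_d$, each second-order equilibrium has $\mathcal L_G=0$. Moreover, $\Gamma_1(M)=\pi/(M+1)$.*

*Proof.* Let $u=-D'$, and suppose that $u\not\equiv0$. On the support of $p_g$ we have $u=0$ and $u'\ge0$. Since $u'=\sum_{|m|\le M}(\alpha_m-\beta_m)e^{\mathrm jmx}$, every trigonometric polynomial $G$ of degree at most $M$ satisfies

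$$
\int G\,\mathrm d(p_d-p_g)=-\frac1{2\pi}\int_0^{2\pi}G'u\,\mathrm dx. \tag{1}
$$

We construct such a $G\ge0$ that vanishes on the support of $p_g$ and has $\int G'u>0$. This contradicts (1).

The function $u$ has mean zero, so it changes sign. Let $a_1,\dots,a_r$ be its upward sign changes and $b_1,\dots,b_r$ its downward ones. Set

$$
R(x)=\pm\prod_{i=1}^r\frac{\sin((x-b_i)/2)}{\sin((x-a_i)/2)},\qquad G=\frac uR,
$$

choosing the sign so that $G\ge0$.

In the variable $z=e^{\mathrm jx}$, the function $1/R$ is a constant times $\prod_i(z-e^{\mathrm ja_i})/(z-e^{\mathrm jb_i})$. Its poles are zeros of $u$, so $G$ is a trigonometric polynomial of degree at most $M$. It vanishes at every zero of $u$ except the simple downward ones. At those, $u'<0$. Hence $G$ vanishes on the support of $p_g$.

Partial fractions give $R=c_0+\sum_ic_i\cot((x-a_i)/2)$. Each $c_i$ with $i\geq 1$ is positive, because $R$, like $u$, is positive just to the right of $a_i$. Thus $R'<0$ away from the poles. Since $G^2R=Gu$ is smooth and periodic,

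$$
\int G'u=\int G'GR=-\frac12\int G^2R'>0.
$$

This proves that $u\equiv0$, that is, $\alpha_m=\beta_m$ for $|m|\le M$.

By the Favard–Akhiezer–Krein theorem, every 1-Lipschitz function on the circle is uniformly within $\pi/(2M+2)$ of a trigonometric polynomial of degree at most $M$ (DeVore and Lorentz, 1993, Chapter 7). Kantorovich duality then gives $W_1(p_g,p_d)\le\pi/(M+1)$. Equality holds for the uniform distributions on $M+1$ equally spaced points and on their midpoints. □

## 4 The Multivariate Truncated Discriminator

### 4.1 Clusters

At the length scale $1/M$, the kernel $K_M$ is described by

$$
\kappa(y)=\int_{\mathbb R^n}\big(\cos(\xi\cdot y)-1\big)\frac{w(\xi)}{|\xi|^2}\,\mathrm d\xi .
$$

A *cluster* is a pair $(\mu,\nu)$ of nonzero, finitely supported, positive measures on $\mathbb R^n$ such that $\kappa*(\nu-\mu)$ has zero gradient and negative definite Hessian on the support of $\mu$. We think of $\mu$ as generator mass and $\nu$ as data mass. Their total masses $|\mu|$ and $|\nu|$ may differ. Multiplying both measures by the same positive constant gives another cluster.

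**Lemma 2. From clusters to traps:** *Let $n\ge2$, let $(\mu_i,\nu_i)$ be finitely many clusters, and let $z_i\in\mathbb T^n$ be distinct. Let $\varrho$ be a nonnegative measure with no atom at any $z_i$, and suppose that $\sum_i|\mu_i|=|\varrho|+\sum_i|\nu_i|=1$. Let $p_{d,M}$ be the sum of $\varrho$ and the images of the $\nu_i$ under $y\mapsto z_i+y/M$. For all large $M$, the distribution $p_{d,M}$ has a trap that places mass $|\mu_i|$ within $O(1/M)$ of $z_i$, for each $i$.*

The proof is in Appendix A.2. It remains to find clusters in which $|\mu|$ exceeds $|\nu|$.

### 4.2 Square Partial Sums in Three or More Dimensions

**Lemma 3. Unbounded excess mass:** *Let $n\ge3$ and use the square window. For every $Q>0$, there is a cluster $(\mu,\delta_0)$ with $|\mu|=Q$.*

The proof is in Appendix B.1, and its idea is as follows. At distance $t$ along a coordinate axis, the Coulomb force decays like $t^{1-n}$, whereas the ringing decays like $1/t$. The $i$-th ripple can therefore hold a mass proportional to $1/i$, and these masses have a divergent sum. The difficulty is that the trapped mass produces ringing of its own. A symmetric placement with tapered weights cancels its leading term.

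**Theorem 2. Arbitrary mode collapse ($n\ge3$):** *Let $n\ge3$ and use the square window. Let $p_d$ be any distribution, and let $p$ be any distribution supported on the closure of the set of atoms of $p_d$. For all large $M$, there is a trap $p_M$ for $p_d$, and these traps satisfy $W_1(p_M,p)\to0$. If $p$ is supported on finitely many atoms of $p_d$, then $W_\infty(p_M,p)=O(1/M)$.*

*Proof.* First let $p=\sum_ic_i\delta_{z_i}$ be a finite sum, with $c_i>0$ and $d_i=p_d(\{z_i\})>0$. Lemma 3 with $Q=c_i/d_i$ gives clusters $(\mu_i,d_i\delta_0)$ with $|\mu_i|=c_i$. Apply Lemma 2 with $\varrho=p_d-\sum_id_i\delta_{z_i}$. Then $p_{d,M}=p_d$ for every $M$, which proves the claim for such $p$. These $p$ are dense among the distributions allowed in the statement, so a diagonal argument completes the proof. □

In particular, $p_d$ can be the empirical distribution of any dataset, and $p$ can be a point mass at any one of its points.

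**Corollary 1. Worst-case and generic densities:** *Let $n\ge3$ and use the square window.*

*(i) We have $\Gamma_n(M)\to\pi\sqrt n$, even if the supremum is restricted to traps for $C^\infty$ data densities.*

*(ii) There is a dense $G_\delta$ set of probability densities in $L^1(\mathbb T^n)$ with the following property. For each $p_d$ in this set, every distribution on $\mathbb T^n$ is a limit of traps for $p_d$ along some sequence $M\to\infty$.*

*Proof.* (i) Take $z=(\pi,\dots,\pi)$, $p_d=(1-\epsilon)\delta_0+\epsilon\delta_z$ and $p=\delta_z$. Then $W_1(p_M,p_d)\to(1-\epsilon)\pi\sqrt n$. For each $M$, smooth the data using Lemma 1(ii). Finally, let $\epsilon\to0$.

(ii) We use the classical category argument. Let $(p^{(l)})$ be a $W_1$-dense sequence of finitely supported distributions. Let $\mathcal O_{l,s}$ be the set of densities that, for some $M\ge s$, have a trap at $W_1$ distance less than $1/s$ from $p^{(l)}$. This set is open by Lemma 1(ii).

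For any density $f$, Theorem 2 gives such a trap for $(1-\epsilon)f+\epsilon p^{(l)}$. Smoothing the atoms produces a member of $\mathcal O_{l,s}$ within $L^1$ distance $2\epsilon$ of $f$. Thus $\mathcal O_{l,s}$ is dense, and Baire's theorem applies to $\bigcap_{l,s}\mathcal O_{l,s}$. □

### 4.3 Illustration at a Small Truncation Order

The cluster in Lemma 3 has a radius at least exponential in $Q$, so our proof of Theorem 2 needs very large $M$. In high dimension, distant traps already occur at small orders.

**Proposition 1. An explicit trap:** *Use the square window, let $M\ge2$ be even, and let $n\ge\max\{64,6M+4\}$. Then $\frac1n\sum_{k=1}^n\delta_{\pi e_k}$ is a trap for $p_d=\delta_0$.*

The proof is in Appendix B.2. Every generated sample lies half a period away from the only data point. The hypotheses include $M=10$, $n=64$.

## 5 Windowing the Fourier Series

The usual remedy for ringing is to taper the coefficients. We show that no fixed taper restores the one-dimensional guarantee, although the Fejér taper limits the damage.

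**Lemma 4. Excess mass for every window:** *For every $n\ge2$ and every window, there is a cluster with $|\mu|>|\nu|$.*

The proof is in Appendix C.

**Theorem 3. A lower bound for every window ($n\ge2$):** *Let $n\ge2$ and let $w$ be any window. There is $c(n,w)>0$ such that, for all large $M$, some $C^\infty$ data density has a trap with $W_1(p_g,p_d)\ge c(n,w)$.*

*Proof.* Normalize the cluster in Lemma 4 so that $|\mu|=1$ and $|\nu|=1-\epsilon$, where $\epsilon>0$. Apply Lemma 2 with this cluster at the origin and $\varrho=\epsilon\delta_{(\pi,\dots,\pi)}$. The resulting trap lies within $O(1/M)$ of the origin and omits the second mode. Its distance from the data tends to $\epsilon\pi\sqrt n$. Smooth the data using Lemma 1(ii). □

**Theorem 4. The Fejér window bounds the excess mass:** *Let $w(\xi)=\prod_k(1-|\xi_k|)_+$. There is $C_n\geq 1$ with the following property. If $p_{g,M}$ is a second-order equilibrium for $p_{d,M}$, and $(p_{g,M},p_{d,M})\to(p_g,p_d)$ weakly along a sequence $M\to\infty$, then $p_g\le C_np_d$. Consequently, $\limsup_M\Gamma_n(M)\le(1-1/C_n)\pi\sqrt n$.*

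*Proof.* Here $-\Delta K_M=\mathcal F_M-1$, where

$$
\mathcal F_M(x)=\prod_k\frac{\sin^2(Mx_k/2)}{M\sin^2(x_k/2)}\ge0 .
$$

The condition $\Delta D\le0$ says that $\mathcal F_M*p_{g,M}\le\mathcal F_M*p_{d,M}$ on the support of $p_{g,M}$.

Partition the torus into cubes of side $\pi/M$. In each cube $B$ that meets this support, choose a support point $x_B$. Since $\mathcal F_M\ge(4M/\pi^2)^n$ on $[-\pi/M,\pi/M]^n$,

$$
p_{g,M}(B)\le(\pi^2/4)^n\int M^{-n}\mathcal F_M(x_B-y)\,\mathrm dp_{d,M}(y).
$$

On $[-\pi,\pi]^n$, we also have $M^{-n}\mathcal F_M(x)\le\prod_k\min\{1,\pi^2/(Mx_k)^2\}$. Hence, uniformly in $y$, the numbers $M^{-n}\mathcal F_M(x_B-y)$ have a sum bounded in terms of $n$. Those with $|x_B-y|>\eta$ sum to $O(1/(M\eta))$.

Let $f\ge0$ be continuous. Multiply the displayed inequality by $f(x_B)$, sum over $B$, and use uniform continuity. This gives $\int f\,\mathrm dp_{g,M}\le C_n\int f\,\mathrm dp_{d,M}+o(1)$, and therefore $p_g\le C_np_d$. The two limits share a mass of at least $1/C_n$. The bound on $\Gamma_n$ follows by weak compactness. □

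## 6 Conclusion and Discussion

For the square partial sums of WGAN-FS, the worst-case error of second-order equilibria vanishes as $M\to\infty$ exactly when $n=1$. For $n\ge3$, it tends to the largest possible value. Any guarantee that all such equilibria approach the data in two or more dimensions must therefore restrict the data or depart from a fixed window. Replacing the partial sums by Fejér means only reweights the coefficients, and it rules out the unbounded excess mass of Theorem 2.

**Future Scope:** We have not determined whether $\Gamma_2(M)$ tends to the diameter for the square window. The constant in Theorem 3 is not explicit, and that theorem does not cover windows whose shape changes with $M$. The sizes of the basins of attraction, and the effect of minibatch noise on them, also remain open.

## An Overview of the Appendices

Appendix A proves the stability and rescaling lemmas. Appendix B contains the constructions for the square window, and Appendix C contains the construction for an arbitrary window.

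## Appendix A. Stability and Rescaling

### A.1 Proof of Lemma 1

Write $p_*=\sum_iq_i\delta_{x_i}$, and let $D_*$ be its discriminator.

(i) Choose $r_0,\lambda>0$ such that $\nabla^2D_*\preceq-\lambda I$ within distance $r_0$ of every $x_i$. Write $p$ as the law of $X+U$, where $X\sim p_*$ and $|U|\le r<r_0$. Let $\|U\|^2=\mathbb E|U|^2$ and $g=K_M*(p-p_*)$. Then $\|g\|_{C^2}\le C\|U\|$. Since $K_M$ has nonnegative Fourier coefficients, $\mathbb E[g(X+U)-g(X)]\ge0$. Therefore

$$
\mathcal L_G(p)-\mathcal L_G(p_*)=-2\,\mathbb E[D_*(X+U)-D_*(X)]+\mathbb E[g(X+U)-g(X)]\ge\lambda\|U\|^2 .
$$

During training, $\dot U=\nabla D_*(X+U)-\nabla g(X+U)$. Taylor's formula gives $\mathbb E[U\cdot\nabla g(X+U)]\ge-C\|U\|^3$. As long as $|U|\le r_0$ almost surely, we obtain

$$
\tfrac{\mathrm d}{\mathrm dt}\|U\|\le-\lambda\|U\|+C\|U\|^2,\qquad \tfrac{\mathrm d}{\mathrm dt}|U|\le-\lambda|U|+C\|U\|.
$$

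For small $r$, the first inequality gives $\|U\|\le re^{-\lambda t/2}$. The second then gives $|U|\le C're^{-\lambda t/2}$. Taking $C'r<r_0$ makes these bounds valid for all time.

(ii) Keep the weights fixed, and consider the map $\Psi(x_1,x_2,\dots)=(q_i\nabla D(x_i))_i$, where $D$ depends on the positions. Its Jacobian has blocks

$$
\delta_{il}\,q_i\nabla^2D(x_i)+q_iq_l\nabla^2K_M(x_i-x_l). \tag{2}
$$

At a trap, the first term is negative definite. The second is negative semidefinite, again because the Fourier coefficients are nonnegative. The zero of $\Psi$ is thus nondegenerate, and it persists under $C^1$-small perturbations, together with the strict Hessian inequalities. A weakly small change of $p_d$ is such a perturbation, because only finitely many $\alpha_m$ enter. □

### A.2 Proof of Lemma 2

For a multi-index $\gamma\ne0$, put $h(\xi)=(\mathrm j\xi)^\gamma w(\xi)|\xi|^{-2}e^{\mathrm j\xi\cdot y}$, with $h(0)=0$. Then

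$$
M^{2-n-|\gamma|}\,\partial^\gamma K_M(z+y/M)=M^{-n}\sum_mh(m/M)e^{\mathrm jm\cdot z}. \tag{3}
$$

Since $|h(\xi)|\le C/|\xi|$ and $n\ge2$, the terms with $|m|\le\eta M$ contribute $O(\eta^{n-1})$. Away from the origin, $h$ is Riemann integrable. Consequently, (3) is bounded uniformly in $M,z,y$, and for $z=0$ it converges to $\partial^\gamma\kappa(y)$.

For fixed $z\ne0$ in $\mathbb T^n$, it converges to zero. To see this, approximate $h$ by a smooth compactly supported function, making the Riemann sums of the absolute difference small. For the smooth function, sum by parts in a coordinate with $e^{\mathrm jz_k}\ne1$. Both limits are locally uniform in $y$, by the uniform bound on the next derivative.

Now give the generator the weights of the $\mu_i$, and write the positions of the atoms of the $i$-th cluster as $z_i+y/M$. Consider $M^{1-n}\Psi$ as a function of these variables $y$. The interactions between different clusters tend to zero in $C^1_{\rm loc}$. So does the contribution of $\varrho$, by dominated convergence, since $\varrho$ has no atom at $z_i$.

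The limiting map consists of the corresponding maps for the separate clusters, with kernel $\kappa$. It vanishes at the given clusters, and its Jacobian there is negative definite by the argument for (2). For large $M$, the map $M^{1-n}\Psi$ therefore has a nearby zero. The matrices $M^{-n}\nabla^2D$ at its atoms converge to the negative definite Hessians of the clusters. □

## Appendix B. Constructions for the Square Window

### B.1 Proof of Lemma 3

Implied constants depend only on $n$, unless a subscript indicates otherwise.

**The kernel on an axis:** The function $\kappa$ is even in each coordinate. On the first axis, its gradient is therefore parallel to $e_1$ and its Hessian is diagonal. Put

$$
F(t)=-\partial_1\kappa(te_1),\qquad H_k(t)=-\partial_k^2\kappa(te_1),\qquad V(s)=\int_{[-1,1]^{n-1}}\frac{\mathrm d\xi'}{s^2+|\xi'|^2}.
$$

Then

$$
F(t)=2\int_0^1sV(s)\sin(st)\,\mathrm ds,\qquad H_1(t)=2\int_0^1s^2V(s)\cos(st)\,\mathrm ds,
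$$

$$
H_k(t)=\frac2{n-1}\int_0^1\big(2^{n-1}-s^2V(s)\big)\cos(st)\,\mathrm ds\qquad(k\ge2).
$$

For $n\ge3$, we have $V(s)=O(\log(2/s))$ on $(0,1]$. Differentiating under the integral also gives $|V^{(i)}(s)|\le Cs^{-i}V(s)$ for $i=1,2$. Thus each of $h=sV$ and $h=s^2V$ satisfies

$$
h(0+)=0,\qquad h'=O(\log(2/s)),\qquad h''=O(s^{-1}\log(2/s)).
$$

For $t\ge1$, splitting the integral at $1/t$ and integrating by parts on $[1/t,1]$ shows that $\int_0^1h'e^{\mathrm jst}\,\mathrm ds=O(t^{-1}\log^2(2t))$. One integration by parts in $F$ and $H_k$ now yields, for $|t|\ge1$,

$$
F(t)=-a_1\frac{\cos t}t+O(|t|^{-3/2}),\qquad H_k(t)=a_k\frac{\sin t}t+O(|t|^{-3/2}). \tag{4}
$$

Here $a_1=2V(1)$, and $a_k=2(2^{n-1}-V(1))/(n-1)$ for $k\ge2$. All of these constants are positive. The functions $F$ and $H_k$ are bounded on $\mathbb R$.

**The configuration:** We will choose $\eta\in(0,1)$, then an integer $J$, and then an integer $N$. For $J\le i<N$, set

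$$
\tau_i=2\pi i+\frac\pi2,\qquad t_i=\tau_i+\theta_i,\qquad |\theta_i|\le\eta,\qquad q_i=c\,\frac{1-i/N}{\tau_i}.
$$

Let $\mu=\sum_iq_i(\delta_{t_ie_1}+\delta_{-t_ie_1})$, with $c$ determined by $|\mu|=Q$. For fixed $J$, we have $c\log N\to\pi Q$ as $N\to\infty$. We may therefore assume that $c\log N\le4Q$.

By symmetry, $(\mu,\delta_0)$ is a cluster if, for all $i$ and $k$,

$$
f_i:=F(t_i)-\sum_lq_l\big[F(t_i-t_l)+F(t_i+t_l)\big]=0,
$$

$$
h_{ik}:=H_k(t_i)-\sum_lq_l\big[H_k(t_i-t_l)+H_k(t_i+t_l)\big]>0 .
$$

**The interactions:** The terms with $l=i$ are $O(c/i)$. For $l\ne i$, the angles $t_i-t_l$ and $t_i+t_l$ are within $2\eta$ of $0$ and $\pi$, respectively, modulo $2\pi$. Equation (4) gives

$$
F(t_i-t_l)+F(t_i+t_l)=-\frac{2a_1\tau_l}{\tau_i^2-\tau_l^2}+O\Big(\frac{\eta^2}{|i-l|}+\frac1{|i-l|^{3/2}}\Big),
$$

$$
H_k(t_i-t_l)+H_k(t_i+t_l)=O\Big(\frac{\eta}{|i-l|}+\frac1{|i-l|^{3/2}}\Big).
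$$

From $\frac1{l|i-l|}\le\frac1i\big(\frac1l+\frac1{|i-l|}\big)$, we obtain

$$
\sum_{l\ne i}\frac{q_l}{|i-l|}=O\Big(\frac{c\log N}i\Big)=O\Big(\frac Qi\Big),\qquad\sum_{l\ne i}\frac{q_l}{|i-l|^{3/2}}=O\Big(\frac ci\Big).
$$

The remaining contribution to $f_i$ is $a_1cS_i$, where

$$
S_i=\sum_{J\le l<N,\ l\ne i}\frac{2(1-l/N)}{\tau_i^2-\tau_l^2}.
$$

We claim that $S_i=O_J(1/i)$. Write $1-l/N=(i-l)/N+(1-i/N)$. The first part contributes

$$
O\Big(\frac1N\sum_{l<N}\frac1{i+l}\Big)=O\Big(\frac{\log(2N/i)}N\Big)=O(1/i).
$$

The second part contributes

$$
\frac{1-i/N}{2\pi\tau_i}\sum_{J\le l<N,\ l\ne i}\Big(\frac1{i-l}+\frac1{i+l+1/2}\Big)=\frac{1-i/N}{2\pi\tau_i}\Big(\log\frac{N+i}{N-i}+O(J)\Big).
$$

This is $O_J(1/i)$, because $(1-x)\log\frac{1+x}{1-x}$ is bounded on $[0,1)$. The claim follows.

**Choosing the positions:** Combining these estimates with (4) at $t_i$ gives, uniformly in $i$ and $\theta$,

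$$
\tau_if_i=a_1\sin\theta_i+O(Q\eta^2)+O(J^{-1/2})+O_J(c),
$$

$$
\tau_ih_{ik}=a_k\cos\theta_i+O(Q\eta)+O(J^{-1/2})+O_J(c).
$$

Choose $\eta$ small, then $J$ large, and then $N$ large, which makes $c$ small. We can make the total errors smaller than $a_1\sin\eta$ and $a_k\cos\eta$, respectively.

Then $h_{ik}>0$ throughout the cube $[-\eta,\eta]^{N-J}$. Moreover, $f_i$ is negative on the face $\theta_i=-\eta$ and positive on the face $\theta_i=\eta$. By the Poincaré–Miranda theorem, the $f_i$ have a common zero in the cube. □

### B.2 Proof of Proposition 1

The discriminator is even in each coordinate. At every point of $\{0,\pi\}^n$, its gradient therefore vanishes and its Hessian is diagonal. By permutation symmetry, it suffices to prove that

$$
E_k:=-\frac n2\,\partial_k^2D(\pi e_1)=\sum_{m\ne0}\frac{m_k^2}{|m|^2}(-1)^{m_1}\,\#\{l:m_l\text{ is odd}\}>0\quad\text{for all }k,
$$

where $m$ ranges over $\{-M,\dots,M\}^n$. Note that $E_2=\dots=E_n$.

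Put $L=2M+1$, so that $n-1\ge3L$. Write $m=(s,m')$, and regard $m'$ as uniformly random. Let $R=|m'|^2$, and let $Z$ count the odd entries of $m'$. Then $\mathbb EZ=(n-1)M/L\ge0.4(n-1)$.

Let $\mathcal G$ be the event $R\ge9M^2$. Each $m_l^2/M^2$ lies in $[0,1]$ and has mean at least $1/3$. Hoeffding's inequality and $n-1\ge63$ give

$$
\mathbb P(\mathcal G^c)\le\exp\Big(-\frac{2((n-1)/3-9)^2}{n-1}\Big)\le e^{-288/63}<0.02 .
$$

Let $f(s)=s^2/(s^2+R)$, with $f(0)=0$, and let

$$
S=\sum_{|s|\le M}(-1)^sf(s)=2\sum_{l=1}^{M/2}\big(f(2l)-f(2l-1)\big).
$$

Monotonicity gives $0\le S\le2f(M)\le2$. On $\mathcal G$, the function $f$ is convex on $[0,M]$, so $1/n\le f(M)\le S\le0.2$.

Since $\sum_{m\ne0}m_1^2/|m|^2\le L^n/n$, summing first over $s$ gives

$$
L^{1-n}E_1\ge\mathbb E[ZS]-\frac Ln\ge\frac{0.38(n-1)-L}n>0 .
$$

For $m'\ne0$, we have $\sum_{k\ge2}m_k^2/|m|^2=1-f(s)$. Also, $\sum_s(-1)^s=1$, and exactly $M$ values of $s$ are odd. Hence

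$$
L^{1-n}\sum_{k\ge2}E_k\ge\mathbb E[Z(1-S)]-M\ge\Big(0.8\cdot0.4-1.8\cdot0.02-\frac16\Big)(n-1)>0. \qquad\square
$$

## Appendix C. Construction for an Arbitrary Window

We first find a polynomial with many well-placed minima. We then reproduce it on a very small scale as the potential of a charge of positive total mass.

### C.1 A Polynomial with Many Minima

**Lemma 5.** *For $n\ge2$, there are a polynomial $P$ on $\mathbb R^n$ of degree at most $8$ and a finite set $X$ of nondegenerate local minima of $P$ with the following property. No nonzero polynomial of degree at most $8$ vanishes on $X$ together with its gradient.*

*Proof.* Let $A$ be a monic quartic whose set $Z$ of roots consists of four distinct real numbers. Write $A_k=A(x_k)$. By Hermite interpolation, choose $g$ of degree at most $7$ with $g(z)=z^2$ and $g'(z)=0$ for $z\in Z$. With indices modulo $n$, set

$$
P_\theta(x)=\sum_kA_k^2+\theta\sum_kx_k\,g(x_{k+1}).
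$$

Each $x\in Z^n$ is a nondegenerate minimum of $P_0$. For small $\theta>0$, it continues to a nondegenerate minimum $x^\theta$ of $P_\theta$. The equation $\nabla P_\theta(x^\theta)=0$ gives

$$
A(x_k^\theta)=-\frac\theta2f_k(x)+O(\theta^2),\qquad f_k(x)=\frac{x_{k+1}^2}{A'(x_k)}. \tag{5}
$$

Let $X_\theta$ be the set of these minima. Suppose that, along a sequence $\theta\to0$, nonzero polynomials $G_\theta$ of degree at most $8$ vanish on $X_\theta$ with their gradients.

Call a polynomial *reduced* if it has degree at most $3$ in each variable. A reduced polynomial is determined by its values on $Z^n$. Division by the $A_k$ gives a unique decomposition

$$
G_\theta=R_\theta+\sum_{k,l}Q_{kl}A_kA_l,\qquad R_\theta=r_0+\sum_kA_kr_k .
$$

Here $Q$ is a constant symmetric matrix, all the $r$'s are reduced, and $\deg r_k\le4$ for $k\ge1$.

A polynomial of the form $R_\theta$ is determined by its values and gradients on $Z^n$. Indeed, its values determine $r_0$, and its gradients then determine the $r_k$. The same holds on $X_\theta$ for small $\theta$, with a uniformly bounded inverse map.

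By (5), the quadratic part of $G_\theta$ has value $O(\theta^2\|Q\|)$ at $x^\theta$. Its $k$-th partial derivative there is

$$
-\theta A'(x_k)\sum_lQ_{kl}f_l(x)+O(\theta^2\|Q\|).
$$

It follows that $\|R_\theta\|=O(\theta\|Q\|)$, and so $Q\ne0$. Normalize $\|Q\|=1$, and pass to limits $Q\to Q^*$ and $R_\theta/\theta\to r_0^*+\sum_kA_kr_k^*$. The vanishing conditions give $r_0^*=0$ and

$$
r_k^*=\sum_lQ^*_{kl}f_l\quad\text{on }Z^n .
$$

The cubic that interpolates $1/A'$ on $Z$ has leading coefficient $b=\sum_{z\in Z}A'(z)^{-2}>0$. The reduced polynomial representing $f_l$ therefore has top-degree term $b\,x_l^3x_{l+1}^2$. These $n$ monomials of degree $5$ are distinct. Since $\deg r_k^*\le4$, we obtain $Q^*=0$, a contradiction. Thus $P=P_\theta$ and $X=X_\theta$ work for all sufficiently small $\theta>0$. □

### C.2 Proof of Lemma 4

A *dipole charge* on points $y_1,\dots,y_I$ is a functional

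$$
\sigma(f)=\sum_i\big(a_if(y_i)+b_i\cdot\nabla f(y_i)\big).
$$

Its potential is $\phi(x)=\sigma(\kappa(x-\cdot))$.

**A dipole charge at the minima of its own potential:** Take $P$ and $X$ from Lemma 5. Surround the points of $X$ by small disjoint closed balls on which $P$ is strongly convex. Let $Y=(y_i)$ range over the product $\mathcal B$ of these balls.

By Lemma 5 and linear duality, the moments of degree at most $8$ of a dipole charge on $X$ can be prescribed arbitrarily. After shrinking the balls, the same holds on every $Y\in\mathcal B$. The coefficients can be chosen linearly in the moments and continuously in $Y$.

Given $0<\epsilon<1$ and $u=(u_\gamma)_{|\gamma|\le8}$ with $u_0=1$, choose in this way a charge $\sigma$ with $\sigma(y^\gamma)=\gamma!\,\epsilon^{-|\gamma|}u_\gamma$. Define $\sigma_\epsilon(f)=\sigma(f(\epsilon\,\cdot))$. This is a dipole charge on $\epsilon Y$ with $\sigma_\epsilon(1)=1$.

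The coefficients of $\sigma$ are $O(\epsilon^{-8}|u|)$, and all derivatives of $\kappa$ of positive order are bounded. By Taylor's formula, the potential $\phi$ of $\sigma_\epsilon$ satisfies

$$
\partial^\beta\phi(x)=\sum_{|\gamma|\le8}(-1)^{|\gamma|}\partial^{\beta+\gamma}\kappa(x)\,u_\gamma+O(\epsilon|u|),\qquad1\le|\beta|\le9, \tag{6}
$$

uniformly in $x$ and $Y$. The error term is linear in $u$.

For $1\le|\beta|,|\gamma|\le8$, the coefficients at $x=0$ form the Gram matrix

$$
\int(\mathrm j\xi)^\beta\,\overline{(\mathrm j\xi)^\gamma}\,\frac{w(\xi)}{|\xi|^2}\,\mathrm d\xi .
$$

This matrix is real because $w$ is even, and positive definite because $w$ is positive on an open set. For small $\epsilon$, we can therefore solve the equations

$$
\partial^\beta\phi(0)=\epsilon^{8-|\beta|}\partial^\beta P(0),\qquad1\le|\beta|\le8,
$$

for $(u_\gamma)_{\gamma\ne0}$. The solution is uniformly bounded and continuous in $Y$.

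By (6), the ninth derivatives of $\phi$ are uniformly bounded. Consequently,

$$
\epsilon^{-8}\big(\phi(\epsilon z)-\phi(0)\big)\longrightarrow P(z)-P(0)\quad\text{in }C^2_{\rm loc},
$$

uniformly in $Y$. Fix a small $\epsilon$. In each ball, the left-hand side then has a unique critical point, which is a nondegenerate minimum and depends continuously on $Y$. This defines a continuous map $\mathcal B\to\mathcal B$, and Brouwer's theorem gives a fixed point.

We have found a dipole charge, with distinct points $x_i$ and coefficients $(a_i,b_i)$, such that $\sum_ia_i=1$ and its potential has a nondegenerate minimum at each $x_i$.

**Replacing the dipoles by positive measures:** Put

$$
\mu=\sum_{i=1}^I\delta_{x_i},\qquad\nu_{t,v}=\sum_{i=1}^I(1-ta_i)\,\delta_{x_i-tv_i},\qquad\phi_{t,v}=\frac{\kappa*(\mu-\nu_{t,v})}t .
$$

The function $\phi_{t,v}$ extends smoothly to $t=0$, where it is the potential of the dipole charge $(a_i,v_i)$. Thus $(\nabla\phi_{t,v}(x_l))_l$ vanishes at $(t,v)=(0,b)$. Its derivative in $v$ there has blocks $-\nabla^2\kappa(x_l-x_i)$ and quadratic form

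$$
v\longmapsto\int\Big|\sum_i(\xi\cdot v_i)e^{\mathrm j\xi\cdot x_i}\Big|^2\frac{w(\xi)}{|\xi|^2}\,\mathrm d\xi .
$$

This form is positive definite, since a nonzero exponential polynomial cannot vanish on an open set. The implicit function theorem gives $v(t)\to b$ with $\nabla\phi_{t,v(t)}(x_l)=0$ for all $l$.

For small $t>0$, the Hessians of $\phi_{t,v(t)}$ at the $x_l$ remain positive definite, and $\nu_{t,v(t)}$ is a positive measure. Hence $(\mu,\nu_{t,v(t)})$ is a cluster, with masses $I$ and $I-t$. □
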